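# The Limit Law of the Local Instability of Least Median of Squares With Many Gaussian Regressors

Claude

*Autonomous unpublished manuscript*

The least median of squares (LMS) fit withstands almost $n/2$ bad observations, yet it can jump when very few observations are changed. This article determines how few. We assume Gaussian regressors with an intercept, a smooth symmetric unimodal error density, and $p$ coefficients with $p\to\infty$ and $p/n\to0$. The estimation error then has size $\rho\asymp(p/n)^{1/3}$. For $r<\sqrt{2/3}$, consider the best strip of the optimal width at distance at least $r\rho$ from the LMS fit. Its shortfall in covered observations is asymptotically exponential with mean $\kappa\sqrt r$, where $\kappa$ is an explicit multiple of $(n/p)^{1/3}$. For $r>\sqrt{2/3}$ the shortfall is of larger order. It follows that the worst effect of replacing $m$ observations is negligible, relative to the estimation error, exactly when $m=o((n/p)^{1/3})$. If also $p^4\log^3n=o(n)$, this effect has a capped Fréchet limit law at the threshold.

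KEY WORDS: Least median of squares; Instability; Finite-sample bias; Growing dimension; Extremal process.

## 1. INTRODUCTION

Consider a sample $X$ from the model $y_i=x_i\theta_0+e_i$ $(i=1,\dots,n)$, where $\theta_0$ has $p$ coordinates. Let $h$ be about $n/2$. The *least median of squares* estimator $T(X)=\hat\theta$ of Rousseeuw (1984) is the center of the narrowest strip
$$\{(x,y):|y-x\theta|\le t\}\tag{1.1}$$
that covers $h$ observations. We write $\hat s$ for the optimal half-width.

Following Donoho and Huber (1983), Rousseeuw measured robustness by
$$\beta(m;T,X)=\sup_{X'}\|T(X')-T(X)\|,\tag{1.2}$$
where $X'$ ranges over the samples obtained by replacing $m$ observations of $X$. He proved that (1.2) is finite until $m$ is nearly $n/2$. Martin, Yohai, and Zamar (1989) found the asymptotic bias under a fixed fraction of contamination.

These results do not describe small $m$, where the estimator has a well-known weakness. Hettmansperger and Sheather (1992) exhibited a data set in which a slight error in one entry changes the fit substantially. Ellis (1998) studied the data sets at which the fit is discontinuous. The cause is the presence of rival solutions, since the objective function has many local minima (Krivulin 2012). Rousseeuw (1984, sec. 2) already reported Hoaglin's suggestion to inspect the second best one as a sign of ambiguous data. To use that suggestion, or to know whether instability is typical, one needs the distribution of the rivals when the model is correct.

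For fixed $p$, the limit theory of Kim and Pollard (1990) and Davies (1990) describes $\hat\theta$ through the maximizer of a Gaussian process with quadratic drift. For growing $p$, Mukherjee, Banerjee, and Ritov (2021) found the rate of the related maximum score estimator up to logarithmic factors. We know of no earlier explicit law for the rivals, or for (1.2), in multiple regression.

We obtain such laws for Gaussian regressors when $p\to\infty$ and $p/n\to0$. At the width $\hat s$, the true parameter covers fewer observations than $\hat\theta$ by an amount of order $p(n/p)^{1/3}$. There are distant rivals whose shortfall is $p$ times smaller, and its limit distribution is exponential. Section 2 states the results, Section 3 evaluates them, and Section 4 discusses the origins and limits of the method. The proofs are in the Appendix.

## 2. PROPERTIES OF THE RIVAL FITS

The following assumptions hold throughout.

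(A) The $x_i=(z_i,1)$ are iid, and $z_i$ is nonsingular Gaussian in $p-1$ dimensions. Distances are measured by $\|\theta\|^2=E(x_1\theta)^2$.

(B) The errors are iid and independent of the $x_i$. Their density $f$ is fixed, even, and nonincreasing on $[0,\infty)$, with a bounded continuous derivative. At the upper quartile $s$ we have $b=-f'(s)>0$.

(C) As $n\to\infty$, we have $p\to\infty$, $p/n\to0$, and $h=n/2+o(n^{2/3}p^{1/3})$.

Both $h=[n/2]+1$ and $h=[n/2]+[(p+1)/2]$ are allowed. Put
$$\rho=\left(\sqrt{\frac{27}{\pi}}\,\frac{f(s)}{8b^2}\,\frac pn\right)^{1/3},\qquad \kappa=\frac{f(s)}{6^{1/4}\sqrt\pi\,b\,\rho},\qquad r_*=\sqrt{2/3}.\tag{2.1}$$
A preliminary step (Lemma 3) gives $\|\hat\theta-\theta_0\|/\rho\to1$ in probability, so $\rho$ is the natural unit of distance.

*Lemma 1.* With probability one, for every $h$ with $p<h\le n$, the optimal strip is unique and covers exactly $h$ observations. Every other strip of that width covers fewer than $h$, and has at most $p$ on its boundary.

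Define the *deficit* of $\theta$, and the least deficit at a given distance, by
$$\Gamma(\theta)=h-\#\{i:|y_i-x_i\theta|\le\hat s\},\qquad G(r)=\min\{\Gamma(\theta):\|\theta-\hat\theta\|\ge r\rho\}.$$
Let $\mu$ be the measure on $(0,r_*]$ given by
$$\mu([r,r_*])=r^{-1/2}.\tag{2.2}$$
It has an atom at $r_*$.

*Theorem 1.* Assume (A)–(C). Fix positive numbers $\gamma_1,\dots,\gamma_J$ and $r_1,\dots,r_J$ with no $r_j$ equal to $r_*$. Then
$$P\{G(r_j)>\gamma_j\kappa\text{ for all }j\}\to\exp\left(-\int\max_j\gamma_j1\{r\ge r_j\}\,\mu(dr)\right).\tag{2.3}$$
In particular, $G(r)/\kappa$ is asymptotically exponential with mean $\sqrt r$ when $r<r_*$. It tends to infinity in probability when $r>r_*$.

Thus the rivals behave as if their pairs (distance$/\rho$, deficit$/\kappa$) formed a Poisson process with intensity $\mu(dr)\,d\gamma$, as far as the least deficits are concerned. The error distribution enters only through the two units.

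Let $\beta_+(m)$ be the largest displacement of the fit that can be caused by adding $m$ arbitrary observations while keeping $h$ fixed. Let $\zeta$ be a standard exponential variable.

*Corollary 1.* Assume (A)–(C). If $m/\kappa\to\gamma\in(0,\infty)$, then $\beta_+(m)/\rho$ converges in law to $\min\{r_*,(\gamma/\zeta)^2\}$.

We now return to (1.2). Ties in a corrupted sample may be broken in any way.

*Theorem 2.* Assume (A)–(C).

1. We have $\beta(m;T,X)/\rho\to0$ in probability if and only if $m/\kappa\to0$. If $m/\kappa\to\infty$, then $\beta(m;T,X)\ge(r_*-o_P(1))\rho$.
2. Suppose also that $p^4\log^3n=o(n)$. If $m/\kappa\to\gamma\in(0,\infty)$, then
$$\beta(m;T,X)/\rho\to\min\{r_*,(2\gamma/\zeta)^2\}\quad\text{in law}.\tag{2.4}$$
3. Under the same extra condition, fix $r\in(0,r_*)$. Let $\hat s(r)$ be the least half-width covering $h$ observations subject to $\|\theta-\hat\theta\|\ge r\rho$. Then $2f(s)n\{\hat s(r)-\hat s\}/\kappa$ converges in law to $\sqrt r\,\zeta$.

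The factor 2 in (2.4) appears because a replacement can take one point from the winner and give one to the rival.

*Remark 1.* The exponential law has a simple source. Deleting observations outside the optimal strip never changes the fit. By exchangeability, this ties the chance that the fit survives the *addition* of $k$ points just outside the strip to the frequency of such points in a sample. The optimization has thinned that frequency by a factor $1-L/\kappa$, for a computable constant $L$. The chance of survival is therefore about $(1-L/\kappa)^k$. On the other hand, the added points give each rival a predictable bonus, and the fit survives when all deficits exceed these bonuses.

## 3. EXAMPLES

For normal errors with standard deviation $\sigma$, (2.1) gives
$$\rho\approx1.363\,\sigma(p/n)^{1/3},\qquad\kappa\approx.392\,(n/p)^{1/3}.$$
For standard Cauchy errors the constants are $1.320$ and $.273$. Table 1 evaluates Corollary 1 in the normal case. Its entries are limits, and we have no bound on their error in finite samples.

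*Table 1. Limiting Probability That $m$ Added Points Can Move the Fit by at Least $r\rho$*

| $m/(n/p)^{1/3}$ | $r=.1$ | $r=.25$ | $r=.5$ | $r=.8$ | $r=.9$ |
|---|---|---|---|---|---|
| .10 | .55 | .40 | .30 | .25 | 0 |
| .25 | .87 | .72 | .59 | .51 | 0 |
| .50 | .98 | .92 | .84 | .76 | 0 |
| 1.00 | 1.00 | .99 | .97 | .94 | 0 |

About $(n/p)^{1/3}$ well-placed points thus usually suffice to move the fit by 80% of its own error. Under the extra condition of Theorem 2, half as many replacements have the same effect.

The results also calibrate Hoaglin's diagnostic. A rival with a deficit of order $\kappa$ at distance below $.816\rho$ is to be expected in clean data. At a distance exceeding $(r_*+\epsilon)\rho$, such a rival has vanishing probability under the model.

## 4. RELATED APPROACHES

The Gaussian approximation to the LMS criterion is a random potential of the kind studied by Fyodorov and Sommers (2007). On a sphere it is a mixed spherical spin glass, and we use the formula of Chen and Sen (2017) and Jagannath and Tobasco (2017) for its maximum. That formula locates the optimum only to within $o(p\kappa)$ observations. The main work is to pass from there to the scale $\kappa$.

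The statistics of low excitations in spin glasses have been derived within replica theory by Franz and Parisi (2000) and Le Doussal, Müller, and Wiese (2012). Formula (2.3) is of the type they predict. Subag and Zeitouni (2017) proved a Poisson limit for the extreme critical values of pure spherical models, whose covariance is different from ours. Deducing a fine-scale invariance from the concentration of an average is also the principle behind Panchenko (2013). Our exchangeability identity is a relative of Efron's (1965) identity for convex hulls and of the sampling lemma of Gärtner and Welzl (2001).

The proofs use Gaussian regressors in an essential way, and we claim nothing for other designs. The extra condition in Theorem 2 serves to control small changes of the width, and the choice of deleted points, uniformly in $\theta$. We have not proved parts 2 and 3 without it.

## APPENDIX

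### Conventions and Tools

By equivariance, take $\theta_0=0$ and $z_i$ standard normal, so that the norm is Euclidean. The *strip* $(u,\tau)$ has center $\rho u$ and half-width $s+\rho\tau$, and $(\hat u,\hat\tau)$ is the optimal one. Let $N(u,\tau)$ count the observations in the strip, and put $\nu=N-EN$. We write $\Gamma(u)$ for $\Gamma(\rho u)$. Put
$$c_0=\sqrt{2/\pi},\quad\delta=2c_0f(s)\rho,\quad\Lambda=\sqrt{n\delta p},\quad K=(27/2)^{1/4}.$$
Then (2.1) gives
$$nb\rho^2=K\Lambda/4,\qquad\kappa=\sqrt2\,n\delta/(3\Lambda),\qquad\kappa\asymp1/\rho,\quad\Lambda\asymp p\kappa,\quad n\rho\asymp p\kappa^2.\tag{A.1}$$
All statements apply equally, with the same units, to samples of size $n+o(n\rho)$.

Write $L(\psi)=\int\psi\,d\mu$, which is finite if $|\psi(r)|\le Cr$. A *step density* is a probability density $a$ that is a finite combination of indicators of bounded intervals in $(0,\infty)$. With $\Phi$ the standard normal distribution function, put
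$$\psi_a(r)=\int a(t)\Phi(-t/r)\,dt\le Cr.$$

We use the inequalities of Bernstein, Efron–Stein, and Dudley, as well as symmetrization, contraction, and Gaussian concentration (Boucheron, Lugosi, and Massart 2013). We also use three specific results.

(T1) Take a class of sets of VC dimension $O(p)$, each of probability at most $q$. The expected supremum of the absolute centered counts is at most $C\{\sqrt{nqp\log(e/q)}+p\log(e/q)\}$ (Chernozhukov, Chetverikov, and Kato 2014, corollary 5.1). This covers Boolean combinations of a bounded number of half-spaces.

(T2) Take two centered Gaussian vectors of length $M$ whose increment variances differ by at most $\epsilon$. Their expected maxima differ by at most $\sqrt{\epsilon\log M}$ (Chatterjee 2005).

(T3) Let $\xi$ be a polynomial with nonnegative coefficients and $\xi(0)=0$. Let $H$ be centered Gaussian on the unit sphere of $\mathbb R^p$ with covariance $\xi(u\cdot v)$. Then
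$$p^{-1/2}E\max H\to\min_\phi\ \frac12\left\{\xi'(0)\phi(0)+\int_0^1(\xi''\phi+1/\phi)\,dt\right\},$$
where $\phi$ is continuous, nonnegative, nonincreasing, and concave (Chen and Sen 2017, theorem 1; Jagannath and Tobasco 2017, eq. 1.2.3). By rotation invariance, the linear term of $H$ acts as their external field.

### Proof of Lemma 1

A solution exists, because it is the best of finitely many Chebyshev fits. Almost surely its width is positive and any $p$ of the $x_i$ are linearly independent. A strip with at most $p$ boundary points can therefore be moved and narrowed without losing a point.

A set of $p+1$ boundary points, together with their signs, determines the strip. (They cannot all have the same sign, almost surely.) Its half-width is a linear form in their errors, with all coefficients nonzero. Almost surely, different sets or signs give different forms, and hence different values. So exactly one strip of the optimal width has more than $p$ boundary points, and it has $p+1$. If it covered more than $h$ points, we could give up a boundary point and narrow it. ∎

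### The Gaussian Maximum

*Lemma 2.* Let $V(r)=2\sum_{j\ge1}c_j(1-t^j)$, where $t=1-r^2/2$, $c_j\ge0$, and $V(r)\le Cr$. Let $H$ be centered Gaussian on the unit sphere with $E(H(u)-H(v))^2=V(\|u-v\|)$. Then
$$\limsup p^{-1/2}E\max H\le K/2+3L(V)/(4\sqrt2).\tag{A.2}$$
For $V(r)=r$, the limit exists and both sides equal $K$.

*Proof.* Put $\xi(t)=\sum c_jt^j$, and let $\xi_J$ and $V_J$ be the truncations at degree $J$. The omitted field has increment variances at most $\min(Cr,4\sum_{j>J}c_j)$. By Dudley's inequality it changes $E\max H$ by at most $\epsilon_J\sqrt p$, where $\epsilon_J\to0$. So we may apply (T3) to $\xi_J$.

Choose $\phi(t)=2^{5/4}\min(1-t,1/3)^{3/4}$. Then $\int1/\phi=K$, and $-\phi'(t)=(3/\sqrt2)r^{-1/2}1\{r<r_*\}$. Integration by parts gives
$$\xi_J'(0)\phi(0)+\int\xi_J''\phi=-\int\xi_J'\phi'=3L(V_J)/(2\sqrt2).$$
Since $V_J\le V$, this proves (A.2). For $V(r)=r$ we have $L(V)=2\sqrt{r_*}$, and the bound is $K$.

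In that case $\xi(t)=(1-\sqrt{1-t})/\sqrt2$. Put $d_J^2=\inf_{0<t\le2/3}\xi_J'(t)/t$, and take any admissible $\phi$. On $[0,2/3]$ use $1/\phi\ge2d_J-d_J^2\phi$. The function $g(t)=\xi_J'(t)-d_J^2t$ is nonnegative there, so $g(0)\phi(0)+\int_0^{2/3}g'\phi\ge0$ by parts. On $[2/3,1]$ use $\xi_J''\phi+1/\phi\ge2\sqrt{\xi_J''}$. The minimum in (T3) is thus at least
$$\tfrac23d_J+\int_{2/3}^1\sqrt{\xi_J''}.$$
Since $\xi'(t)/t$ is least at $t=2/3$, this tends to $6^{-1/4}+2\cdot6^{-1/4}=K$. ∎

### The Residuals Near the Edge of the Strip

Given a step density $a$ and a fit $(\hat\theta,\hat s)$, let $w(x,y)$ be proportional to $a((|y-x\hat\theta|-\hat s)/\rho)$. Normalize it to have mean one for a new observation from the model.

*Lemma 3.*

(a) We have $\hat\tau=o_P(1)$ and, for some $c>0$,
$$\sup_{u,\ |\tau|\le1}\{N(u,\tau)-N(0,\tau)+c\Lambda\min(\|u\|^2,\rho^{-2})\}=O_P(\Lambda).\tag{A.3}$$

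(b) Let $\epsilon_n\to0$. Consider the strips with $\tau\le\hat\tau+\epsilon_n\rho$ that cover at least $h-\epsilon_n\Lambda$ observations. Uniformly over them, $\|u\|\to1$ and the intercept $u_p\to0$ in probability.

(c) The sample mean of $w$ is $1-\{L(\psi_a)+o_P(1)\}/\kappa$.

*Proof.* 1. *Oscillation.* The symmetric difference of two strips has probability at most $C\rho$ times the distance between their parameters. Let $1\le R\le2/\rho$ and $0<\eta\le2$. For parameters in the ball of radius $R$ and at most $\eta R$ apart,
$$E\sup|\nu(u,\tau)-\nu(u',\tau')|\le C\{\Lambda\sqrt{R\eta\log(4/\eta)}+p\log^2(n/p)\}.\tag{A.4}$$
To see this, chain through nets of mesh $2^{-j}R$, which have logarithmic size $O(pj)$. By Bernstein's inequality, the links at level $j$ contribute $O(\Lambda\sqrt{Rj2^{-j}}+pj)$. Stop at mesh $\rho^2$, where (T1) bounds the remainder by $O(p\log(n/p))$. The last term in (A.4) is $o(\Lambda)$.

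2. *Localization.* By (B), for $|\tau|\le1$ and some $c>0$,
$$E\{N(u,\tau)-N(0,\tau)\}\le-2c\Lambda\min(\|u\|^2,\rho^{-2}).$$
On the shell $\|u\|\asymp2^j\le1/\rho$, the largest random deviation has mean $O(\Lambda2^{j/2})$ by (A.4). Beyond $1/\rho$ it is $O_P(\sqrt{np})=o_P(n)$ by (T1). Markov's inequality, summed over the shells, gives (A.3). For fixed $\tau$ we have $N(0,\tau)=n/2+2f(s)n\rho\tau+o_P(n\rho)$. Since $\Lambda=o(n\rho)$, it follows that $\hat\tau=o_P(1)$.

3. *Gaussian comparison.* For fixed $|\lambda|\le1$ put $\varphi(t)=1\{t\le0\}+\lambda a(t)$. Define
$$g_{iu}=\varphi((|e_i-\rho x_iu|-s)/\rho)-\varphi((|e_i|-s)/\rho),\qquad Y_\lambda(u)=\sum_i(g_{iu}-Eg_{iu}).$$
For bounded $u$, the $g_{iu}$ are bounded and vanish except with probability $O(\rho)$. The process is a finite combination of strip counts, so (A.4) applies to it.

Let $u,u'$ be bounded, with equal intercepts and distance $r$. Conditioning on $x_i$ shows that the increment of $Y_\lambda$ has variance $n\delta\{V_\lambda(r)+o(1)\}$, uniformly. Here, with $Z$ standard normal,
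$$V_\lambda(r)=c_0^{-1}E\int\{\varphi(t+rZ)-\varphi(t)\}^2dt=r-4\lambda\psi_a(r)/c_0+O(\lambda^2r).\tag{A.5}$$
By Plancherel's identity, $V_\lambda$ is a nonnegative mixture of functions $1-e^{-v^2r^2/2}$. It therefore has the form required in Lemma 2.

Fix the intercept and the length of the slope vector. Take a net of fixed mesh in the resulting sphere; its logarithmic size is $O(p)$. On this net write $Y_\lambda=\sum_iU_i$, with iid centered vectors $U_i$. Let $Y'$ be an independent Gaussian vector with the same covariance. Put
$$F(y)=\alpha^{-1}\log\sum_ue^{\alpha y_u},\qquad\alpha=\rho^{2/3},\qquad Y^t=\sqrt t\,Y_\lambda+\sqrt{1-t}\,Y'.$$
With $U_i'$ an independent copy of $U_i$, Gaussian integration by parts gives
$$2\frac d{dt}EF(Y^t)=\sum_i\{t^{-1/2}EF'(Y^t)[U_i]-EF''(Y^t)[U_i',U_i']\}.$$
Expand both terms about $Y^t-\sqrt t\,U_i$, which is independent of $U_i$ and $U_i'$. The first derivative contributes zero, and the second derivatives cancel.

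The third derivative is $\alpha^2$ times a third cumulant under weights proportional to $e^{\alpha y_u}$. These weights change by a bounded factor along the segment of expansion. Each remainder thus has expectation $O(\alpha^2\max_uE|U_{iu}|^3)=O(\alpha^2\rho)$. Hence
$$|E\max Y_\lambda-E\max Y'|=O(p/\alpha+\alpha^2n\rho)=o(\Lambda).$$
The Efron–Stein and Bernstein inequalities bound the variance of the maximum by $C(n\rho+E\max_u\sum_ig_{iu}^2)=O(n\rho)=o(\Lambda^2)$.

Now apply (T2) and Lemma 2. Let the mesh tend to zero, using (A.4) and Dudley's inequality. On a sphere of radius $R$, scaling gives $\sup Y_0/\Lambda\to K\sqrt R$ in probability. On the unit sphere,
$$\sup Y_\lambda/\Lambda\le K-3\lambda L(\psi_a)/(\sqrt2c_0)+C\lambda^2+o_P(1).\tag{A.6}$$

4. *Part (b).* For bounded $u$ and $\tau=o_P(1)$, Taylor's formula, (A.1), and (A.4) give
$$\{N(u,\tau)-N(0,\tau)\}/\Lambda=Y_0(u)/\Lambda-K\|u\|^2/4+o_P(1).\tag{A.7}$$
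In (b) we may take $\tau\ge\hat\tau$. Then $N(0,\tau)=N(0,\hat\tau)+o_P(\Lambda)$, and no strip of width parameter $\hat\tau$ covers more than $h$ points. So the $u$ in question are $O_P(1)$ by (A.3), and they maximize (A.7) up to $o_P(1)$.

At intercept $u_p$ and slope length $R$, the maximum of (A.7) tends to $K\{\sqrt R-(R^2+u_p^2)/4\}$. By (A.4), the convergence is uniform on bounded sets. The limit has its unique maximum at $R=1$, $u_p=0$. This proves (b), and also $Y_0(\hat u)/\Lambda\to K$.

5. *Part (c).* By (b) and (A.4), the bound (A.6) holds at $\hat u$. Subtract $Y_0(\hat u)/\Lambda$, divide by $\lambda$, and let $\lambda$ tend to zero from both sides. The centered sum of $a((|e_i|-s)/\rho)$ is $O_P(\sqrt{n\rho})=o_P(\Lambda)$, and (A.4) allows us to replace $s$ by $\hat s$. Thus the centered sum of $a((|y_i-x_i\hat\theta|-\hat s)/\rho)$ equals
$$-3\Lambda\{L(\psi_a)+o_P(1)\}/(\sqrt2c_0).$$
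Its centering term is $(1+o_P(1))n\delta/c_0$. Dividing and using (A.1) proves (c). ∎

### The Exchangeability Identity

Let $D$ be a sample with fit $(\hat\theta,\hat s)$. A *probe* is a point
$$(x,\ x\hat\theta+\sigma(\hat s+\rho t)).$$
Here $x$ has the design distribution, $\sigma$ is a fair sign, and the *margin* $t$ has a step density $a$. These are independent of one another and of $D$.

Let $A$ consist of $k=[\gamma\kappa]$ independent probes, for a fixed $\gamma>0$. We say that $A$ has *profile* $\psi=\gamma\psi_a$. Let $N_A(u)$ count the probes in the strip $(u,\hat\tau)$. Let $Q_A$ be the event that $D\cup A$ has the same fit as $D$, with $h$ unchanged. The proof of Lemma 1 applies to $D\cup A$, whose law is absolutely continuous. Hence, almost surely,
$$Q_A=\{N_A(u)<\Gamma(u)\text{ for all }u\ne\hat u\}.\tag{A.8}$$

*Lemma 4.* Let $D'$ be an ordinary sample of the same size as $D\cup A$. For any sequence of permutation invariant events $\mathcal E$,
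$$P(Q_A,\ D\cup A\in\mathcal E)=e^{-L(\psi)}P(D'\in\mathcal E)+o(1).$$

*Proof.* Write $w_D$ for the weight $w$ belonging to the fit of $D$. We may restrict attention to fits with $\|\hat u\|\le2$ and $|\hat\tau|\le1$. Consider the model distribution reweighted by $w_D$. Its density relative to the law of a probe is proportional to
$$f(\rho x\hat u+\sigma(\hat s+\rho t))=f(s)\{1+O(\rho+\rho|x\hat u|)\}.$$
The squared Hellinger distance is thus $O(\rho^2)$. Since $k\rho^2\to0$, we may draw the probes from the reweighted distribution.

Let $D'$ consist of $D$ and $k$ ordinary observations $Z_1,\dots,Z_k$. Almost surely,
$$1\{D'\text{ and }D\text{ have the same fit}\}\prod_jw_D(Z_j)=\prod_jw_{D'}(Z_j).$$
Indeed, if the right side is nonzero, then all $Z_j$ lie outside the optimal strip of $D'$. Deleting them leaves that strip optimal. Taking expectations and using exchangeability gives
$$P(Q_A,\ D\cup A\in\mathcal E)=E[1_{\mathcal E}(D')\,\Pi],\tag{A.9}$$
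where $\Pi$ is the average of $\prod w_{D'}$ over the $k$-subsets of $D'$.

Let $\bar w$ be the mean of $w_{D'}$ over $D'$. Since $w\le C/\rho$,
$$\{\bar w-Ck/(n\rho)\}_+^k\le\Pi\le\bar w^k.$$
Moreover $k^2/(n\rho)=O(1/p)$. By Lemma 3(c), $\Pi\to e^{-L(\psi)}$ in probability.

It remains to control the event $|\kappa(1-\bar w)-L(\psi_a)|>1$, outside which $\Pi$ is bounded. Apply (A.9) to this event. On $Q_A$, the means of $w_D$ over $D$ and over $D\cup A$ differ by $O(k/(n\rho))=o(1/\kappa)$. So the left side of (A.9) tends to zero, by Lemma 3(c) for $D$. ∎

### The Size of the Set of Rivals

Fix a constant $C_0$ and put $S=\{u:\Gamma(u)\le C_0\kappa\}$. By Lemma 3(b), $S$ lies in the ball of radius 2 with probability tending to one, and its intercepts are uniformly $o_P(1)$. Its *Gaussian width* is $W(S)=E_g\sup_{u\in S}g\cdot u$, where $g$ is an independent standard normal vector in the slope coordinates.

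*Lemma 5.* We have $W(S)=o_P(\sqrt\kappa)$.

*Proof.* Take $\ell=[M\rho^{-2}]$ new ordinary observations, for a constant $M$ chosen below. Denote their counts by $N'$. Note that $\ell=o(n\rho)$. We first show that, uniformly in $u$,
$$N'(u,\hat\tau)-N'(0,\hat\tau)\le\Gamma(u)+o_P(\kappa).\tag{A.10}$$

For $h\le j\le h+\ell$, let $(u_j,\tau_j)$ be the narrowest strip covering $j$ points of the pooled sample. The $\tau_j$ are monotone in $j$, so they are uniformly $o_P(1)$. By (A.3), uniformly in $j$, we have $\|u_j\|=O_P(1)$, and the pooled counts of $(u_j,\tau_j)$ and $(0,\tau_j)$ differ by $O_P(\Lambda)$. By (T1), the symmetric differences of these strips contain $O_P(n\rho)$ points.

Given the pooled sample, the new points form a random subset of it. Bernstein's inequality holds without replacement (Hoeffding 1963), and it gives
$$\max_j|N'(u_j,\tau_j)-N'(0,\tau_j)|=O_P(\ell\rho^2+\sqrt{\ell\rho\log\ell})=o_P(\kappa).$$
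Now take $j=\max_u(N+N')(u,\hat\tau)$. Then $\tau_j\le\hat\tau$, and
$$j=(N+N')(u_j,\tau_j)\le h+N'(0,\hat\tau)+o_P(\kappa).$$
This is (A.10).

Condition on an original sample for which $|\hat\tau|\le1$, $S$ lies in the ball of radius 2, and $W(S)>\epsilon\sqrt\kappa$. Adding one point to a subset of $S$ raises its width by at most 4. So some finite $S_0\subset S$ has width $\epsilon\sqrt\kappa+O(1)$.

Let $I$ index the new points with $|e_i-s|\le6\rho$. Their number $q$ is $(12f(s)+o_P(1))\ell\rho$. Put $g=q^{-1/2}\sum_Iz_i$, and let $u^*$ maximize $g\cdot u$ on $S_0$. By Gaussian concentration, $g\cdot u^*=\epsilon\sqrt\kappa+O_P(1)$.

Take an independent copy $g'$ of $g$, and replace $z_i$ by $z_i+(g'-g)/\sqrt q$ for $i\in I$. The modified new points form an ordinary sample independent of $u^*$. Their count in $(u^*,\hat\tau)$ is therefore
$$N'(0,\hat\tau)+O_P(\ell\rho^2+\sqrt{\ell\rho})=N'(0,\hat\tau)+o_P(\kappa).$$

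Undoing the modification lowers the residuals in $I$ by $\rho\Delta$, where $\Delta=(g-g')\cdot u^*/\sqrt q$. This converges to a constant $\Delta_0\asymp\epsilon/\sqrt M$, which is below 1 for large $M$. With probability tending to one, no point leaves through the lower edge, since that would require $|x_iu^*|\ge c/\rho$.

Consider a modified point with $|x_iu^*|\le4$ that lies at most $\rho\Delta_0/2$ above the upper edge. It belongs to $I$, and so it enters the strip. With probability tending to one there are at least $c\ell\rho\Delta_0\ge c'\epsilon\sqrt M\kappa$ such points, where $c'$ does not depend on $M$. For large $M$ this contradicts (A.10). Hence $P\{W(S)>\epsilon\sqrt\kappa\}\to0$. ∎

### The Effect of the Probes

*Lemma 6.* Let $A$ have profile $\psi=\gamma\psi_a$, and take $C_0>\gamma$.

(a) Uniformly on $S$, we have $N_A(u)/\kappa=\psi(\|u-\hat u\|)+o_P(1)$.

(b) Suppose that all margins exceed some $t_0>0$. For each $\epsilon>0$ there is $\eta>0$ such that
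$$\limsup P\{N_A(u)\ge\Gamma(u)\text{ for some }u\text{ with }0<\|u-\hat u\|\le\eta\}\le\epsilon.$$

*Proof of (a).* Put $v=u-\hat u$. Probe $i$ is covered exactly when
$$t_i\le\sigma_ix_iv\le t_i+2\hat s/\rho.$$
Bound this indicator above and below by functions of $\sigma_ix_iv$ with Lipschitz constant $1/\epsilon$. Since $a$ is bounded, their expectations can be made to differ by $O(\epsilon)$.

Given $D$, symmetrization and contraction bound the expected suprema of their centered sums over $S$ by $C\sqrt k\{W(S)+1\}/\epsilon$. This is $o_P(\kappa)$ by Lemma 5. Since the intercepts tend to zero, the probability of coverage is $\psi_a(\|v\|)+o_P(1)$. Let $\epsilon\to0$.

*Proof of (b).* Take a second set $B$ of $[\gamma'\kappa]$ probes, with margins uniform on $(0,1)$. Call $D$ *firm* if $P(Q_B\mid D)\ge1/2$. By Lemma 4, we can choose $\gamma'$ so small that $D$ is firm with probability at least $1-\epsilon/2$ for large $n$.

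Fix a firm $D$ with $|\hat\tau|\le1$ and $W(S)=o(\sqrt\kappa)$. For $1\le j\le k$ and $\eta\le1$ put
$$S_j=\{v:\Gamma(\hat u+v)\le j,\ \|v\|\le\eta\}.$$

*The radius of $S_j$.* A given $v$ covers each probe of $B$ with probability at least $c\|v\|$. If the expected number covered were at least $10j$, then Chebyshev's inequality and (A.8) would contradict firmness. So $S_j$ has radius at most
$$d_j=\min(\eta,C_1j/\kappa),$$
where $C_1$ does not depend on $\eta$.

*The width of $S_j$.* We claim that, for small $\eta$ and large $n$,
$$W(S_j)\le t_0\sqrt j/4\qquad(1\le j\le k).\tag{A.11}$$
For any fixed $\epsilon_1>0$, the bound on $W(S)$ gives this when $j\ge\epsilon_1\kappa$.

Suppose (A.11) fails for some $j<\epsilon_1\kappa$. Select the $2j$ probes of $B$ with the smallest margins. If $\epsilon_1$ is small, Markov's inequality shows that these margins are below $t_0/24$ with probability at least $.9$.

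Let $g=(2j)^{-1/2}\sum\sigma_iz_i$, summed over the selected probes, and let $v$ maximize $g\cdot v$ on $S_j$. The maximum has variance at most $\eta^2$. For small $\eta$ it lies between $t_0\sqrt j/8$ and $\sqrt\kappa$ with probability at least $.9$.

Given such a $g$, each selected $\sigma_ix_iv$ differs from $g\cdot v/\sqrt{2j}\ge t_0/12$ by an error with second moment at most $\eta^2$. For small $\eta$, at least $j$ of these errors are below $t_0/24$ in size, with probability at least $.9$. Those $j$ probes are covered. Hence $P(Q_B\mid D)\le.3$, a contradiction.

*The union bound.* Take $\eta\le t_0/4$. If the event in (b) occurs, then for some $j\ge1$ an element of $S_j$ covers $j$ probes of $A$. For those probes, the standard normal vector $g=j^{-1/2}\sum\sigma_iz_i$ satisfies $\sup_{S_j}g\cdot v\ge3t_0\sqrt j/4$. By (A.11) and Gaussian concentration, the probability is at most
$$\sum_{j=1}^k\binom kje^{-jt_0^2/(8d_j^2)}\le\sum_{j\ge1}\left\{\sup_{0<d\le\eta}\frac{eC_1\gamma}{d}\,e^{-t_0^2/(8d^2)}\right\}^j.$$
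Here we used $k/j\le C_1\gamma/d_j$. The bound tends to zero with $\eta$. ∎

Let $\psi_0=\psi_a$ for the uniform density on $(1,2)$. This function is positive and increasing. Lemma 6 and (A.8) have the following consequence.

(S) *Let $A$ have profile $\psi$ and margins bounded away from zero, and fix $\epsilon>0$. Suppose that on some event, uniformly on $S$,*
$$\Gamma(u)/\kappa\ge(\psi+\epsilon\psi_0)(\|u-\hat u\|)-o_P(1).$$
*Then the probability that this event occurs without $Q_A$ tends to zero.*

Indeed, part (b) handles distances up to $\eta$, and part (a) handles the rest of $S$. Outside $S$ the deficit exceeds the number of probes.

### Proof of Theorem 1

Call a profile *separated* if its margins are bounded away from zero. These profiles form a convex cone.

1. *Approximation.* Consider the functions $\psi_a/\psi_0$ with $a$ supported in $(3,\infty)$. They span a dense subspace of the continuous functions on $(0,4]$ that tend to zero at zero. To see this, let a finite signed measure $\pi$ annihilate them. Then
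$$\int\Phi(-t/r)\,\psi_0(r)^{-1}\pi(dr)=0\qquad(t>3).$$
Differentiation in $t$ gives a Laplace transform in $t^2$ that vanishes on a half-line. So $\pi=0$, and the Hahn–Banach theorem gives the claim.

Let $\chi(r)=\max_j\gamma_j1\{r\ge r_j\}$. Its jumps avoid the atom of $\mu$. We can therefore bracket $\chi$ by continuous functions that vanish near zero and have nearly the same integral. Approximate these functions to within a small multiple of $\psi_0$, and then add or subtract a slightly larger multiple. This gives separated profiles $\psi_1,\psi_2$ and $\epsilon>0$ with $L(\psi_1-\psi_2)$ arbitrarily close to $L(\chi)$, and with whichever of the following we choose on $(0,4]$:
$$\psi_1-\psi_2\ge\chi+\epsilon\psi_0,\tag{A.12}$$
$$\psi_1-\psi_2\le\chi-\epsilon\psi_0.\tag{A.13}$$

Let $A_1,A_2$ be sets of probes with these profiles, attached to a sample $D$ of size $n-|A_2|$. Let $\mathcal E$ be the event in (2.3), and $P_n$ its probability for a sample of size $n$. By Lemma 4,
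$$P(Q_{A_1})=e^{-L(\psi_1)}+o(1),\qquad P(Q_{A_2},\ D\cup A_2\in\mathcal E)=e^{-L(\psi_2)}P_n+o(1).\tag{A.14}$$
On $Q_{A_2}$, the deficit function of $D\cup A_2$ is $\Gamma-N_{A_2}$. Choose $C_0$ so that $C_0\kappa>|A_1|+|A_2|+\kappa\max_j\gamma_j$. Fits outside $S$ then play no part.

2. *Lower bound.* Choose (A.12). On $Q_{A_1}$ we have $\Gamma\ge N_{A_1}$. By Lemma 6(a), uniformly on $S$,
$$\Gamma/\kappa\ge\psi_2+\chi+\epsilon\psi_0-o_P(1),$$
where the functions are evaluated at $\|u-\hat u\|$. Outside an event of vanishing probability, (S) now gives $Q_{A_2}$, and Lemma 6(a) gives $D\cup A_2\in\mathcal E$. By (A.14), $\liminf P_n\ge e^{-L(\psi_1-\psi_2)}$.

3. *Upper bound.* Choose (A.13). If $Q_{A_2}$ holds and $D\cup A_2\in\mathcal E$, then $\Gamma\ge N_{A_2}+\kappa\chi$. Hence, uniformly on $S$,
$$\Gamma/\kappa\ge\psi_1+\epsilon\psi_0-o_P(1).$$
By (S), $Q_{A_1}$ follows outside an event of vanishing probability. So $\limsup P_n\le e^{-L(\psi_1-\psi_2)}$.

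Both bounds can be made arbitrarily close to $e^{-L(\chi)}$. ∎

### Proof of Corollary 1

After $m$ additions, the optimal half-width is at most $\hat s$, and the optimal strip covers at least $h-m$ original points. So $G(r)>m$ implies $\beta_+(m)\le r\rho$.

Conversely, suppose that $\Gamma(u')\le m$ and $\|u'-\hat u\|\ge r$. By Lemma 3(b), the slope part of $u'-\hat u$ has length at least $r-o_P(1)$. Let $\omega$ be its direction. Add $m$ copies of the point
$$x=(R\omega,1),\qquad y=\rho xu'.\tag{A.15}$$
The strip $(u',\hat\tau)$ now covers at least $h$ points. It has at most $p$ on its boundary by Lemma 1, so it can be narrowed. Every new optimal strip is therefore narrower than the old one, and must cover (A.15).

For large $R$, no strip with $\|u-\hat u\|\le r-\epsilon$ and $\tau\le1$ covers (A.15). Hence $\beta_+(m)\ge(r-\epsilon)\rho$. By Theorem 1, the limiting distribution function of $\beta_+(m)/\rho$ is $e^{-\gamma/\sqrt r}$ below $r_*$ and 1 above it. ∎

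### Proof of Theorem 2

*Part 1.* The preceding construction also works if the added points replace $m$ observations outside the strip $(u',\hat\tau)$. Since $\beta$ is nondecreasing in $m$, Theorem 1 gives the lower bound and the "only if" statement.

Now let $m=o(\kappa)$, and consider the original sample with $h+m$ in place of $h$. Its optimal strip still covers $h$ points after any $m$ replacements. Hence both $T(X)$ and every $T(X')$ have deficit at most $2m$ in this problem. By Theorem 1, they all lie within $o_P(\rho)$ of its solution.

*A uniform expansion.* The extra condition says that $p\log n=o(\kappa)$. Put $\tau(j)=\hat\tau+j/(2f(s)n\rho)$. Apply (T1) to differences of concentric strips having probability $O(\kappa/n)$. Uniformly for $\|u\|\le2$ and $|j|\le C\kappa$, this gives
$$N(u,\tau(j))=h-\Gamma(u)+j+o_P(\kappa).\tag{A.16}$$
Also $\tau(j)-\hat\tau=o(\rho)$. By Lemma 3(b), with probability tending to one, every strip of such a width that covers $h-O(\kappa)$ points has $\|u\|\le2$.

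*Part 3.* Use (A.16) with $j=G(r)\pm\epsilon\kappa$. This shows that $2f(s)n\{\hat s(r)-\hat s\}=G(r)+o_P(\kappa)$, and Theorem 1 applies.

*Part 2, upper bound.* The remaining statements hold with probability tending to one. By (A.16), the strip $(\hat u,\tau(m+\epsilon\kappa))$ covers at least $h+m$ points. Any corrupted fit $u'$ therefore has at most this width, and it covers at least $h-m$ original points. By (A.16) again, $\Gamma(u')\le2m+2\epsilon\kappa$. So $G(r)>2m+2\epsilon\kappa$ implies $\beta\le r\rho$.

*Part 2, lower bound.* Let $r<r_*$ and let $\epsilon$ be small. Suppose that $\Gamma(u')\le2m-5\epsilon\kappa$ and $\|u'-\hat u\|\ge r$. Define $\omega$ as before, and put $\tau'=\tau(m-3\epsilon\kappa)$.

For a large constant $M$, let $\mathcal R$ be the set of points that satisfy $M\le z\cdot\omega\le M+1$ and lie at height $\rho t$ above the lower edge of $(\hat u,\tau')$, where
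$$M(r-\epsilon/2)\le t\le M(r-\epsilon/2)+1.$$
Such a point falls below the strip $(u,\tau')$ exactly when $x(u-\hat u)>t$. For large $M$, the strip $(u',\tau')$ therefore misses all of $\mathcal R$.

If $\|u-\hat u\|\le r-\epsilon$, then $x(u-\hat u)$ is at most $(M+1)(r-\epsilon)+r$ plus a term involving only the part of $z$ orthogonal to $\omega$. That term is normal with variance at most 1. Since $f$ is bounded, conditioning on $\mathcal R$ raises its density by at most a constant factor. The strip $(u,\tau')$ thus misses a proportion of $\mathcal R$ that is arbitrarily small for large $M$ and $n$.

For fixed $M$, the probability of $\mathcal R$ is of order $\rho$. By (T1), these proportions also hold for the sample points in $\mathcal R$, uniformly in $\hat u$, $\omega$, $\tau'$, and $u$. The number of such points is of order $n\rho$, which is much larger than $m$. Since $m/p\to\infty$, (T1) also shows that a random selection of $m$ of them preserves the proportions for all strips, up to $o_P(1)$. So there are $m$ observations outside $(u',\tau')$ such that each $(u,\tau')$ with $\|u-\hat u\|\le r-\epsilon$ covers all but $\epsilon\kappa$ of them.

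Replace these observations by (A.15), with $R$ large. By (A.16), the strip $(u',\tau')$ now covers at least $h+2\epsilon\kappa-o_P(\kappa)$ points. Each $(u,\tau')$ with $\|u-\hat u\|\le r-\epsilon$ covers at most $h-2\epsilon\kappa+o_P(\kappa)$. Hence $\beta\ge(r-\epsilon)\rho$. Apply Theorem 1 to both bounds and let $\epsilon\to0$ to obtain (2.4). ∎
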